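# Finding Stationary Policies without a Hessian Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced policy gradient methods find an $\epsilon$-stationary policy from $\mathcal O(1/\epsilon^3)$ trajectories, but their cost grows with a bound on the Hessian of the log-policy. We remove that dependence. Assume returns in $[0,1]$, horizon $H$, scores bounded by $G$, and trajectory laws within order-2 Rényi divergence $K$ of a known reference model. Then $\tilde{\mathcal O}(\sqrt{1+K}\,(G\sqrt H/\epsilon)^3)$ trajectories suffice for any differentiable policy class, whatever its smoothness and dimension. One can take $K=H\log|\mathcal S|+\log2$ for every finite state space $\mathcal S$, and $K=\log 2$ when only the rewards are unknown. For oblivious non-convex objectives, under the analogous assumptions, $\tilde{\mathcal O}(\sqrt{1+K}\,G^2/\epsilon^2)$ samples suffice. Both exponents of $\epsilon$ are optimal over convex parameter sets. The general algorithm is not computationally efficient. For unconstrained smooth policies, constant $K$ and a reference model that can be sampled, a polynomial-time variant pays only logarithmically for smoothness and dimension.

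## 1. Introduction

In a Markov Decision Process (MDP), an agent observes states, takes actions and collects rewards. Policy optimization tunes the parameters of the agent's policy from sampled trajectories. Since the expected return is not concave, the usual goal is an $\epsilon$-approximate first-order stationary point ($\epsilon$-FOSP).

Shen et al. (2019) stressed that this problem is *non-oblivious*: the data distribution changes with the parameter, which does not happen in supervised learning. Their Hessian Aided Policy Gradient (HAPG) integrates the policy Hessian along the optimization path and needs $\mathcal O(1/\epsilon^3)$ trajectories. The bound is linear in $L=\sup\|\nabla^2\log\pi_\theta\|$. For a neural policy $L$ can be very large, and it can diverge as smooth activations approach ReLUs.

This leaves two questions. First, the learner knows its own policy class, so why should the curvature of that class cost trajectories? Second, HAPG attains the same exponent as variance reduction in supervised learning. Is non-obliviousness then free?

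**Contributions.** We answer both questions when scores and returns are bounded and the data law is within Rényi divergence $K$ of a known reference.

- $\tilde{\mathcal O}(\sqrt{1+K}(G\sqrt H/\epsilon)^3)$ trajectories suffice, with no dependence on $L$, the parameter dimension or the number of actions (Theorem 4.1). The guarantee concerns the actual gradient at the returned point.
- For oblivious objectives with gradients bounded by $G$, $\tilde{\mathcal O}(\sqrt{1+K}\,G^2/\epsilon^2)$ samples suffice (Theorem 4.2). For constant $K$, finding a stationary point thus costs the same as estimating a single gradient, up to logarithms.
- Over convex parameter sets both exponents are tight, already for $K=\log2$ (Theorem 4.3). In this regime non-obliviousness costs a factor $1/\epsilon$, up to logarithms.

These results count samples and leave computation unrestricted. Corollary 4.1 gives a variant for unconstrained smooth policies whose running time is polynomial in the problem parameters and $e^K$.

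The main new tool is a cascade of holdout samples, each of which learns how the previous one has been overfitted. It answers adaptive queries to accuracy $\zeta$ from $\tilde{\mathcal O}(\sqrt{1+K}/\zeta^2)$ samples. Private multiplicative weights, the standard method, needs order $1/\zeta^3$.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $Q(f)$ for $\int f\,dQ$, and $[N]$ for $\{1,\dots,N\}$. The symbol $\tilde{\mathcal O}$ hides powers of logarithms of the quantities displayed inside it and of $1/\delta$, where $\delta$ is the failure probability. It hides no dependence on $d$ or $L$ unless we say so.

## 2. Preliminaries

A trajectory is $\tau=(s_1,a_1,\dots,s_H,a_H,Y)$. We scale the return, discounted or not, to $[0,1]$, and let $Y\in\{0,1\}$ be a coin whose mean is that return. The learner can flip this coin itself.

An *environment* specifies the law of each $s_h$, and of $Y$, given the past. It need not be Markov, so partial observability is covered. Actions have a known positive density $\pi_\theta(a|s)$, where $\theta$ ranges over a closed convex set $\Theta\subseteq\mathbb R^d$. Let $P_\theta$ be the trajectory law in the true environment, and let $J(\theta)=P_\theta(Y)$. Define

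$$\operatorname{gap}(\theta;\mathbf v):=\sup_{\theta'\in\Theta\setminus\{\theta\}}\frac{\langle\mathbf v,\theta'-\theta\rangle}{\|\theta'-\theta\|}.$$

This is 1-Lipschitz in $\mathbf v$. We call $\theta$ an $\epsilon$-FOSP if $\operatorname{gap}(\theta;\nabla J(\theta))\le\epsilon$. When $\Theta=\mathbb R^d$, this means $\|\nabla J(\theta)\|\le\epsilon$.

The learner also knows a *reference environment*, with trajectory laws $P^0_\theta$. Its quality is measured by the Rényi divergence

$$D_2(P\|Q):=\log Q\big((dP/dQ)^2\big)\ge \mathrm{KL}(P\|Q).$$

### 2.1. Differential Privacy and Data Reuse

A procedure is *$(\eta,\delta')$-private* if changing one sample point raises the probability of any event about its outputs from $p$ to at most $e^\eta p+\delta'$. We use two published facts.

**Fact 2.1** (sparse vector test; Dwork and Roth, 2014, Section 3.6). *Let $\eta,\delta'\in(0,1/2)$ and $k\le T$. There is an $(\eta,\delta')$-private procedure that receives up to $T$ adaptively chosen statistics $f$, each changing by at most $2/n$ when one sample point changes. It answers yes or no to each and halts after $k$ answers of yes. With probability at least $1-\delta'$, every yes has $f\ge-e_0$ and every no has $f\le e_0$, where*

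$$e_0=\mathcal O\big(\sqrt k\,\log^{3/2}(T/\delta')/(n\eta)\big).$$

**Fact 2.2** (Bassily et al., 2016, Theorem 7.2 of the full version). *Let $\eta<1/3$, $\delta'<\eta/4$ and $n\ge\eta^{-2}\log(4\eta/\delta')$. Suppose an $(\eta,\delta')$-private procedure receives $n$ independent draws from $P$ and outputs a function $f$ with values in $[-1,1]$. With probability at least $1-\delta'/\eta$, the sample mean of $f$ is within $36\eta$ of $P(f)$.*

## 3. Methodology

The method plans in a model of the environment and uses data only to check the plan. Each failed check improves the model. All checks within one trust region share one batch of trajectories.

Let $G$ bound the score, let $\sigma:=G\sqrt H$ and $\epsilon\le\sigma$, and set

$$\lambda:=\sqrt{8\log(64\sigma/\epsilon)},\qquad r:=1/(\lambda\sigma).$$

For a center $\bar\theta$, define the importance weight and the trajectory score by

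$$w_\theta:=\prod_{h=1}^H\frac{\pi_\theta(a_h|s_h)}{\pi_{\bar\theta}(a_h|s_h)},\qquad \mathbf z_\theta:=\sum_{h=1}^H\nabla\log\pi_\theta(a_h|s_h).$$

Let $\mathcal C(\bar\theta)$ consist of the finite mixtures of the trajectory laws of $\pi_{\bar\theta}$ in arbitrary environments. This set is convex and contains $P_{\bar\theta}$. Each $Q\in\mathcal C(\bar\theta)$ defines a model objective $J_Q(\theta):=Q(Yw_\theta)$, and $J_{P_{\bar\theta}}=J$. The plan for $Q$ is

$$\theta_Q\in\arg\max\Big\{J_Q(\theta)-\frac\epsilon2\|\theta-\bar\theta\|:\ \theta\in\Theta,\ \|\theta-\bar\theta\|\le r\Big\}.\tag{1}$$

To check a plan $\theta$, let $E_\theta:=\{w_\theta\le e,\ \|\mathbf z_\theta\|\le\lambda\sigma\}$ and define

$$\phi_\theta:=\frac Y4\big(w_\theta\mathbf 1_{E_\theta}-1,\ \ r\,w_\theta\mathbf z_\theta\mathbf 1_{E_\theta}\big)\in\mathbb R^{1+d}.\tag{2}$$

This vector has norm at most one. Its mean encodes the improvement and the gradient at $\theta$.

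> **Algorithm 1** Policy optimization by verified models
>
> **for** $t=0,1,\dots,\lfloor4/(\epsilon r)\rfloor$ **do**
> 1. Set $\bar\theta=\theta^t$ and collect a batch of trajectories with $\pi_{\bar\theta}$.
> 2. Run the search of Section 3.1 with $\mathcal C=\mathcal C(\bar\theta)$, $Q_0=P^0_{\bar\theta}$, $\psi_Q=\phi_{\theta_Q}$ and $\xi=\epsilon r/32$. Call its output $Q$.
> 3. If $\|\theta_Q-\bar\theta\|<r$, **return** $\theta_Q$. Otherwise set $\theta^{t+1}=\theta_Q$.

### 3.1. Search by Verification

Let $P$ be an unknown member of a known convex set $\mathcal C$ of laws, with $D_2(P\|Q_0)\le K$ for a known $Q_0$. Suppose each $Q\in\mathcal C$ comes with a function $\psi_Q$ taking values in a Euclidean unit ball. No regularity of the map $Q\mapsto\psi_Q$ is assumed. Given $\xi\in(0,1)$, we seek a model that passes its own check:

$$\|P(\psi_Q)-Q(\psi_Q)\|\le\xi.\tag{3}$$

Set

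$$B=2\sqrt{\log(16/\xi)},\quad \zeta=\frac{\xi}{6B},\quad M=\lfloor8K/\zeta^2\rfloor+1,\quad b=\lceil\zeta^{-2}\log(2M/\delta)\rceil.$$

Starting from $\mathcal C_1=\mathcal C$, round $j\le M$ has three steps.

1. Choose $Q_j\in\mathcal C_j$ that minimizes $\mathrm{KL}(\cdot\|Q_0)$ up to an additive $\zeta^2/8$.
2. Draw $b$ independent uniform sign vectors $\mathbf g$. Let $q_{\mathbf g}$ be $\langle\mathbf g,\psi_{Q_j}\rangle/B$ clipped to $[-1,1]$. Obtain estimates $\hat q_{\mathbf g}$ of $P(q_{\mathbf g})$ to accuracy $\zeta$.
3. If $|\hat q_{\mathbf g}-Q_j(q_{\mathbf g})|\le2\zeta$ for all of them, return $Q_j$. Otherwise pick a violating $\mathbf g$ and set $\mathcal C_{j+1}=\{Q\in\mathcal C_j:|Q(q_{\mathbf g})-\hat q_{\mathbf g}|\le\zeta\}$.

All estimates come from a single run of the following mechanism.

### 3.2. A Cascade of Holdouts

We must estimate $P(q)$ to accuracy $\zeta\in(0,1)$ for $T$ adaptively chosen functions $q$ with values in $[-1,1]$. Set

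$$m=\lceil\log_2(4/\zeta)\rceil,\qquad\alpha=\frac\zeta{10m},\qquad\Lambda=2K+2\log(2m/\alpha^2).$$

For each level $\ell\in[m]$, set

$$\rho_\ell=2^{-\ell},\qquad\eta_\ell=\frac{\rho_\ell}{36},\qquad\beta_\ell=\frac{\alpha}{24\rho_\ell}\le1,\qquad k_\ell=\Big\lfloor\frac{\Lambda}{2\beta_\ell^2}\Big\rfloor+1.$$

Let $T'=T+\sum_\ell k_\ell$ and $\delta'=\delta\eta_m/(8mT')$. Each level has its own sample of size

$$n=\big\lceil C\sqrt\Lambda\,\log^{3/2}(T'/\delta')/\alpha^2\big\rceil,$$

where $C$ is a large absolute constant. Write $\hat P_\ell$ for its empirical law. This sample is accessed only through one copy of the test in Fact 2.1, with parameters $(\eta_\ell,\delta',k_\ell,2T')$.

Level $\ell$ stores a function $u_\ell$, initially zero. These functions define signed corrections and a mask:

$$c_\ell(q):=12\rho_\ell\,\frac{Q_0\big(q\sinh(\beta_\ell u_\ell)\big)}{Q_0\big(\cosh(\beta_\ell u_\ell)\big)},\qquad A_\ell:=\sum_{j\le\ell}c_j,\qquad F:=\bigcup_\ell\{\beta_\ell|u_\ell|\ge\Lambda\}.$$

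> **Algorithm 2** One pass on a query $q$
>
> 1. Set $\tilde q=q\,\mathbf 1_{F^c}$.
> 2. For $\ell=1,\dots,m$ in order, and for $s=\pm1$, submit $s\big(\hat P_\ell(\tilde q)-A_\ell(\tilde q)\big)-3\ell\alpha$ to the test of level $\ell$.
> 3. At the first yes, set $u_\ell\leftarrow u_\ell+s\tilde q$. Abort if that test has halted. Otherwise begin a new pass on $q$.
> 4. If every answer is no, **return** $A_m(\tilde q)$.

**Remark 3.1.** On the functions that arise during the run, $\hat P_\ell-\hat P_{\ell-1}$ behaves like a signed measure of mass $\mathcal O(\rho_\ell)$. Learning it takes $\mathcal O(\rho_\ell^2\Lambda/\alpha^2)$ updates. Privacy loss grows as the square root of the number of updates, so it is again proportional to $\rho_\ell$. This is why one sample size $n$ can halve the overfitting at every level.

## 4. Convergence Analysis

**Assumption 4.1** (bounded score). *On an open convex set containing $\Theta$, the map $\theta\mapsto\log\pi_\theta(a|s)$ is differentiable and $\|\nabla\log\pi_\theta(a|s)\|\le G$ for all $s,a$.*

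**Assumption 4.2** (reference environment). *A number $K$ is known such that $D_2(P_\theta\|P^0_\theta)\le K$ for all $\theta\in\Theta$.*

**Remark 4.1.** Assumption 4.1 is the first-order half of the policy assumption of Shen et al. (2019). The policy cancels in $dP_\theta/dP^0_\theta$, so Assumption 4.2 holds in the following cases for any action space. In each, the reference draws $Y$ as a fair coin.

- For a finite state space, uniform reference transitions give $K=H\log|\mathcal S|+\log2$.
- If the initial law and transitions are known, then $K=\log2$. An example is text generation from a known prompt distribution with unknown rewards.
- Suppose the initial law is known, and the true and reference transitions are Gaussian with the same covariance. If their means are always within squared Mahalanobis distance $\kappa$, then $K=H\kappa+\log2$.

We first analyze the cascade.

**Lemma 4.1** (adaptive queries). *Suppose $D_2(P\|Q_0)\le K$ and the queries depend on the samples only through earlier answers. With probability at least $1-\delta$, the cascade answers all $T$ queries within $3\zeta/4$ of their means under $P$. It uses*

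$$mn=\frac{\sqrt{1+K}}{\zeta^2}\operatorname{polylog}(T,1+K,1/\zeta,1/\delta)$$

*samples.*

*Proof.* **A good event.** Every pass ends in an update or an answer, so there are at most $T'$ passes. Since $k_\ell\le\Lambda/\beta_\ell^2$, we have $\sqrt{k_\ell}/\eta_\ell\le864\sqrt\Lambda/\alpha$ at every level. By Fact 2.1 and the choice of $n$, all tests have error at most $\alpha$, except with probability $m\delta'$.

Fix $\ell$. Condition on the other samples and on all randomness outside the $\ell$-th test. The rest of the system then only chooses that test's inputs from its earlier outputs. So every function $\tilde q$ or $u_j$ produced during the run is $(\eta_\ell,\delta')$-private with respect to sample $\ell$.

Each $u_j$ changes only outside $F$, and by at most one. Hence $\beta_j|u_j|\le\Lambda+1$ everywhere and at all times. For each pass, apply Fact 2.2 to $\tilde q$ and to the functions $\beta_ju_j/(\Lambda+1)$ at the end of the pass, for $j\in\{\ell,\ell+1\}\cap[m]$. For passes that do not occur, use the zero function. A union bound over passes and levels gives

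$$|\hat P_\ell(f)-P(f)|\le\rho_\ell\tag{4}$$

for all these functions $f$. The total failure probability is at most $m\delta'+3mT'\delta'/\eta_m\le\delta$. We work on the complementary event. Put $\hat P_0=A_0=0$ and $\rho_0=1$, so that (4) also holds for $\ell=0$.

**Progress of an update.** Let $\Delta_\ell=\hat P_\ell-\hat P_{\ell-1}$, and suppose level $\ell$ is updated with $s\tilde q$. Its test answered yes, and the preceding level, if any, answered no for both signs. Therefore

$$s(\hat P_\ell-A_\ell)(\tilde q)\ge(3\ell-1)\alpha,\qquad|(\hat P_{\ell-1}-A_{\ell-1})(\tilde q)|\le(3\ell-2)\alpha.$$

Subtracting gives

$$c_\ell(s\tilde q)\le\Delta_\ell(s\tilde q)-\alpha.\tag{5}$$

Let $W_\ell=Q_0(\cosh(\beta_\ell u_\ell))$, which starts at one and is always at least one. For $|y|\le1$,

$$\cosh(x+y)\le(1+y^2)\cosh x+y\sinh x.$$

By (5) and $\beta_\ell\alpha/(12\rho_\ell)=2\beta_\ell^2$, the update raises $\log W_\ell$ by at most

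$$\beta_\ell^2+\frac{\beta_\ell\,c_\ell(s\tilde q)}{12\rho_\ell}\le\frac{\Delta_\ell(\beta_\ell s\tilde q)}{12\rho_\ell}-\beta_\ell^2.$$

Sum over the first $j$ updates of level $\ell$. The increments $s\tilde q$ add up to $u_\ell$. Applying (4) at levels $\ell$ and $\ell-1$, with $\rho_\ell+\rho_{\ell-1}=3\rho_\ell$, we get

$$0\le\log W_\ell\le\frac{\Delta_\ell(\beta_\ell u_\ell)}{12\rho_\ell}-j\beta_\ell^2\le\frac{\Lambda+1}4-j\beta_\ell^2\le\frac\Lambda2-j\beta_\ell^2.\tag{6}$$

Thus $j<k_\ell$, and the mechanism never aborts.

**Accuracy.** By (6) and Markov's inequality, $Q_0(F)\le2me^{-\Lambda/2}$ at all times. Cauchy–Schwarz then gives $P(F)\le\sqrt{e^KQ_0(F)}\le\alpha$. When an answer is returned, level $m$ has answered no for both signs. Comparing $A_m(\tilde q)$ in turn with $\hat P_m(\tilde q)$, $P(\tilde q)$ and $P(q)$ yields

$$|A_m(\tilde q)-P(q)|\le(3m+1)\alpha+\rho_m+P(F)\le3\zeta/4.\qquad\square$$

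**Lemma 4.2** (search). *With probability at least $1-\delta$, the search of Section 3.1 returns $Q\in\mathcal C$ satisfying (3). It uses $\tilde{\mathcal O}(\sqrt{1+K}/\xi^2)$ samples.*

*Proof.* Run the cascade with $T=Mb$ and failure probability $\delta/2$.

**Termination.** When all answers are accurate, $P$ belongs to every $\mathcal C_j$. So $I_j:=\inf_{Q\in\mathcal C_j}\mathrm{KL}(Q\|Q_0)$ lies in $[0,K]$.

Suppose round $j$ does not return. Then each $Q\in\mathcal C_{j+1}$ has $\|Q-Q_j\|_1>\zeta$. The midpoint $\bar Q=(Q+Q_j)/2$ lies in $\mathcal C_j$, so Pinsker's inequality gives

$$\begin{aligned}\mathrm{KL}(Q\|Q_0)+\mathrm{KL}(Q_j\|Q_0)&=2\mathrm{KL}(\bar Q\|Q_0)+\mathrm{KL}(Q\|\bar Q)+\mathrm{KL}(Q_j\|\bar Q)\\&\ge2I_j+\zeta^2/4.\end{aligned}$$

Hence $I_{j+1}\ge I_j+\zeta^2/8$, and the search returns within $M$ rounds.

**Soundness.** Condition on the past, and suppose $Q_j$ violates (3). Write $\psi=\psi_{Q_j}$, and let $e_{\mathbf g}=\langle\mathbf g,\psi\rangle-Bq_{\mathbf g}$ be the clipping error. At every point $x$, Hoeffding's inequality gives

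$$\mathbb E_{\mathbf g}\,e_{\mathbf g}(x)^2\le\int_0^\infty4t\,e^{-(B+t)^2/2}dt\le4e^{-B^2/2}.\tag{7}$$

The right side equals $(\xi/8)^2$. Let $h(\mathbf g)=(P-Q_j)(q_{\mathbf g})$. Since $\mathbb E\langle\mathbf g,\mathbf v\rangle^2=\|\mathbf v\|^2$, the triangle inequality in $L^2$ gives

$$(\mathbb Eh^2)^{1/2}\ge(\xi-\xi/4)/B=4.5\zeta.$$

Because $|h|\le2$, it follows that $\Pr(|h|>3\zeta)\ge(4.5^2-9)\zeta^2/4\ge\zeta^2$. Such a $\mathbf g$ appears among the $b$ draws except with probability $\delta/(2M)$. An accurate answer to it rejects $Q_j$. A union bound over rounds completes the proof. $\square$

Next we show that (2) measures the intended quantities in every model.

**Lemma 4.3** (truncation). *Under Assumption 4.1, for all $Q\in\mathcal C(\bar\theta)$ and all $\theta\in\Theta$ with $\|\theta-\bar\theta\|\le r$,*

$$\Big\|4Q(\phi_\theta)-\big(J_Q(\theta)-J_Q(\bar\theta),\ r\nabla J_Q(\theta)\big)\Big\|\le\epsilon r/16.$$

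*Proof.* The vector is linear in $Q$, so we may assume that $Q$ comes from one environment. Then $Q_\theta:=w_\theta Q$ is the trajectory law of $\pi_\theta$ in that environment. Dominated convergence gives $\nabla J_Q(\theta)=Q_\theta(Y\mathbf z_\theta)$.

Under $Q_\theta$, the score $\mathbf z_\theta$ is a sum of $H$ martingale differences of norm at most $G$. So $Q_\theta(\|\mathbf z_\theta\|^2)\le\sigma^2$. The Hilbert-space Azuma inequality (Pinelis, 1994, Theorem 3.5) gives

$$Q_\theta(\|\mathbf z_\theta\|>\lambda\sigma)\le2e^{-\lambda^2/2}.$$

Write $\log w_\theta=\sum_hX_h$, with one term per action. Each satisfies $|X_h|\le Gr$ and $\mathbb E[e^{-X_h}\mid\text{past}]=1$. By Hoeffding's lemma its conditional mean is at most $(Gr)^2/2$. Since $H(Gr)^2=\lambda^{-2}$ and $\lambda\ge4$, the Azuma–Hoeffding inequality gives

$$Q_\theta(w_\theta>e)\le\exp\Big(-\tfrac{\lambda^2}2\big(1-\tfrac1{2\lambda^2}\big)^2\Big)\le e^{-\lambda^2/4}.$$

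Thus $Q_\theta(E_\theta^c)\le p:=3e^{-\lambda^2/4}$, and $\lambda\sqrt p\le1$. Truncation changes the first coordinate by at most $p$. By Cauchy–Schwarz it changes the remaining coordinates by at most $r\sigma\sqrt p=\sqrt p/\lambda$ in norm. The total is at most $2\sqrt p/\lambda\le\epsilon r/16$. $\square$

**Theorem 4.1** (policy optimization). *Let Assumptions 4.1 and 4.2 hold, let $\epsilon\le\sigma=G\sqrt H$, and let $\Delta=\sup_\Theta J-J(\theta^0)\le1$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-FOSP after*

$$\tilde{\mathcal O}\left(\sqrt{1+K}\,\Big(\frac{\sigma^2}{\epsilon^2}+\frac{\Delta\sigma^3}{\epsilon^3}\Big)\right)$$

*trajectories.*

*Proof.* Divide $\delta$ equally among the possible iterations. By Lemmas 4.2 and 4.3, with probability at least $1-\delta$, the following holds in every iteration. At $\theta=\theta_Q$, the vectors

$$\big(J(\theta)-J(\bar\theta),\ r\nabla J(\theta)\big)\quad\text{and}\quad\big(J_Q(\theta)-J_Q(\bar\theta),\ r\nabla J_Q(\theta)\big)$$

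differ by at most $4\xi+2\epsilon r/16=\epsilon r/4$.

Suppose $\|\theta_Q-\bar\theta\|<r$. A short step from $\theta_Q$ towards any point of $\Theta$ is feasible in (1), and the penalty there is $(\epsilon/2)$-Lipschitz. Optimality gives $\operatorname{gap}(\theta_Q;\nabla J_Q(\theta_Q))\le\epsilon/2$. So the true gap is at most $3\epsilon/4$.

Suppose instead $\|\theta_Q-\bar\theta\|=r$. Comparing $\theta_Q$ with $\bar\theta$ in (1) gives $J_Q(\theta_Q)-J_Q(\bar\theta)\ge\epsilon r/2$. So $J(\theta^{t+1})\ge J(\theta^t)+\epsilon r/4$.

The algorithm therefore returns within $1+4\Delta\lambda\sigma/\epsilon$ iterations. By Lemma 4.2, each uses $\tilde{\mathcal O}(\sqrt{1+K}\,\sigma^2/\epsilon^2)$ trajectories. $\square$

The case $\epsilon>\sigma$ is trivial, since $\|\nabla J\|\le\sigma$. For an arbitrary MDP with finite state space, the bound reads $\tilde{\mathcal O}(H^2G^3\sqrt{\log(2|\mathcal S|)}/\epsilon^3)$.

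For smooth policies, gradient ascent can replace the search.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, suppose also that $\Theta=\mathbb R^d$, that $\|\nabla^2\log\pi_\theta(a|s)\|\le L$, and that the reference environment can be simulated. Then the same guarantee holds, up to powers of $\log(2+d+L/G^2)$, for an algorithm whose numbers of arithmetic operations, policy evaluations and reference simulations are polynomial in $d$, $H$, $L/G^2$, $\sigma/\epsilon$, $e^K$ and $\log(1/\delta)$.*

The proof is in Section 6.1. For oblivious objectives the data law never moves, so one search is enough.

**Theorem 4.2** (oblivious objectives). *Let $D_2(P\|Q_0)\le K$ with $Q_0$ and $K$ known, let $\|\mathbf v(\theta;x)\|\le G$ for a known field $\mathbf v$, and let $\epsilon\le G$. Assume one of the following.*

- *(a) $\mathbf v=\nabla_\theta f$, where $f(\theta;x)-f(\theta^0;x)$ is bounded above uniformly over $\theta\in\Theta$ and $x$.*
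- *(b) $\Theta$ is compact and $\mathbf v$ is continuous in $\theta$.*

*Then $\tilde{\mathcal O}(\sqrt{1+K}\,G^2/\epsilon^2)$ draws from $P$ suffice to find, with probability at least $1-\delta$, a point $\theta$ with $\operatorname{gap}(\theta;P(\mathbf v(\theta;\cdot)))\le\epsilon$. On a finite sample space $\mathcal X$ one can take $K=\log|\mathcal X|$.*

*Proof.* Every law $Q$ has a point $\theta_Q$ whose gap under $Q$ is at most $\epsilon/2$. In case (a), maximize $Q(f(\theta;\cdot)-f(\theta^0;\cdot))-\frac\epsilon2\|\theta-\theta^0\|$ over $\Theta$. The maximum is attained because this function is continuous and tends to $-\infty$ at infinity. In case (b), take a Brouwer fixed point of $\theta\mapsto\mathrm{Proj}_\Theta(\theta+Q(\mathbf v(\theta;\cdot)))$.

Apply Lemma 4.2 to the set of all laws, with $\psi_Q=\mathbf v(\theta_Q;\cdot)/G$ and $\xi=\epsilon/(2G)$. For finite $\mathcal X$, take $Q_0$ uniform. $\square$

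Case (b) includes first-order equilibria of non-convex games. Finally, the difference between the two exponents is real.

**Theorem 4.3** (lower bounds). *Let $G/\epsilon$ exceed an absolute constant. Consider learners with unlimited computation that use at most $n$ samples and return an $\epsilon$-FOSP with probability at least $2/3$ on every instance.*

- *(a) There is a family satisfying the assumptions of Theorem 4.2, with $K=\log2$, on which $n=\Omega(G^2/\epsilon^2)$.*
- *(b) There is a known policy class with one state, $H=1$ and a box $\Theta$, satisfying Assumptions 4.1 and 4.2 with $K=\log2$, on which $n=\Omega\big((G/\epsilon)^3/\log^{16}(G/\epsilon)\big)$.*

*Proof.* For (a), take $\Theta=[-1,1]$ and $f(\theta;x)=G\theta x$, where $x=\pm1$ has mean $\pm2\epsilon/G$. The only $\epsilon$-FOSP is the sign of the mean. Identifying it takes $\Omega(G^2/\epsilon^2)$ draws by Pinsker's inequality. Part (b) is proved in Section 6.2. $\square$

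## 5. Related Work

### 5.1. Sample Complexity of Stationarity

Papini et al. (2018) applied stochastic variance reduction directly to the policy objective. Shen et al. (2019), Xu et al. (2020) and Paczolay et al. (2026) obtain $\mathcal O(1/\epsilon^3)$ bounds that depend polynomially on smoothness. Those methods are computationally cheap and need no reference environment, so Theorem 4.1 does not replace them when $L$ is small. Montenegro et al. (2025) obtain faster rates by reusing trajectories, under a uniform bound on the divergence between policies. Paczolay et al. (2026) also prove an $\Omega(1/\epsilon^3)$ bound for black-box feedback. In Theorem 4.3 the learner knows the policy class, and the proof uses a hidden chain in the spirit of Carmon et al. (2020).

In the oblivious setting, the $\Omega(1/\epsilon^3)$ and $\Omega(1/\epsilon^4)$ bounds of Arjevani et al. (2023) count local oracle calls, so they do not restrict Theorem 4.2. For convex losses, Foster et al. (2019) showed that sample complexity depends at most logarithmically on smoothness. For non-convex losses, uniform convergence of gradients gives $1/\epsilon^2$ at a cost linear in the dimension (Mei et al., 2018). Without smoothness, local algorithms cannot efficiently approach stationary points (Kornowski and Shamir, 2022). Dimension-free guarantees have therefore used the weaker Goldstein criterion (Zhang et al., 2020; Cutkosky et al., 2023).

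### 5.2. Adaptive Data Analysis

Using privacy to make data reusable is due to Dwork et al. (2015). Each level of our cascade is a signed form of private multiplicative weights (Hardt and Rothblum, 2010), with the hyperbolic cosine potential of Spencer (1977). A single level needs $\tilde{\mathcal O}(\sqrt{\log|\mathcal X|}/\zeta^3)$ samples (Bassily et al., 2016). That would give only $1/\epsilon^4$ in Theorem 4.1 and $1/\epsilon^3$ in Theorem 4.2.

Lyu and Talwar (2025) show that the cubic rate is optimal when answers must be accurate on both the sample and the population. The cascade escapes their bound because its answers need not agree with the pooled sample. On unrestricted domains, polynomial dependence on the number of queries is unavoidable (Steinke and Ullman, 2015; Livni, 2022).

Other ingredients are also borrowed. Refining a model until it passes a test is the idea behind the regularity lemma of Trevisan et al. (2009) and outcome indistinguishability (Dwork et al., 2021). The entropy projection follows Warmuth et al. (2006). Reducing vector means to scalar queries follows Feldman et al. (2017). The penalty in (1) is that of Ekeland (1974), and importance-weighted planning in a trust region appears in Schulman et al. (2015).

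## Conclusion and Future Work

With bounded scores and a reference model, the curvature and dimension of a policy class have no effect on the number of trajectories that suffices for stationarity. For bounded $K$ and convex parameter sets, the optimal exponent is two for oblivious objectives and three for policy optimization. We have not shown that the factor $\sqrt K$ is necessary, and our lower bounds use constraints. The paper contains no experiments. A natural next step is to reduce the exponential dependence on $K$ in the running time of Corollary 4.1.

## References

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016. Full version arXiv:1511.02513.

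Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Outcome indistinguishability. *STOC*, 2021.

C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 1974.

V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.

D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.

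M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

G. Kornowski, O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *JMLR*, 2022.

R. Livni. Making progress based on false discoveries. arXiv:2204.08809, 2022.

X. Lyu, K. Talwar. Fingerprinting codes meet geometry. *STOC*, 2025.

S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 2018.

A. Montenegro et al. Reusing trajectories in policy gradients enables fast convergence. arXiv:2506.06178, 2025.

G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165, 2026.

M. Papini, D. Binaghi, G. Canonaco, M. Pirotta, M. Restelli. Stochastic variance-reduced policy gradient. *ICML*, 2018.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

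J. Schulman, S. Levine, P. Abbeel, M. Jordan, P. Moritz. Trust region policy optimization. *ICML*, 2015.

Z. Shen, H. Hassani, C. Mi, H. Qian, A. Ribeiro. Hessian aided policy gradient. *ICML*, 2019.

J. Spencer. Balancing games. *J. Combin. Theory B*, 1977.

T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.

L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

M. Warmuth, J. Liao, G. Rätsch. Totally corrective boosting algorithms that maximize the margin. *ICML*, 2006.

P. Xu, F. Gao, Q. Gu. Sample efficient policy gradient methods with recursive variance reduction. *ICLR*, 2020.

J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

## 6. Appendix

### 6.1. Proof of Corollary 4.1

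**Ascent.** We have

$$\nabla^2J(\theta)=P_\theta\Big(Y\big(\mathbf z_\theta\mathbf z_\theta^\top+\textstyle\sum_h\nabla^2\log\pi_\theta(a_h|s_h)\big)\Big),$$

so $J$ is $L_J$-smooth with $L_J=\sigma^2+HL$. At each iterate, obtain an estimate $\hat{\mathbf v}$ within $\epsilon/4$ of the gradient. If $\|\hat{\mathbf v}\|\le3\epsilon/4$, return the iterate. Otherwise move a distance $h=\epsilon/(4L_J)$ along $\hat{\mathbf v}$. This raises $J$ by at least $h\epsilon/2-L_Jh^2/2=3h\epsilon/8$, so there are $\mathcal O(L_J/\epsilon^2)$ steps.

When the iterate leaves the ball of radius $r$ around $\bar\theta$, make it the new center and start a new cascade on a fresh batch. Each such exit gains at least $3\epsilon r/8$. So there are at most $1+8\Delta/(3\epsilon r)$ batches.

**Gradient estimates.** Pad $\phi_\theta$ with zeros to a dimension $d'$ that is a power of two. Let $\mathbf g_1,\dots,\mathbf g_{d'}$ be the rows of a Hadamard matrix whose columns are multiplied by fresh random signs. The rows are orthogonal, and each is a uniform sign vector. Ask the clipped queries $q_{\mathbf g_i}$ for $\psi=\phi_\theta$ and set $\hat\phi=\frac B{d'}\sum_i\hat q_{\mathbf g_i}\mathbf g_i$. Orthogonality gives

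$$\|\hat\phi-P_{\bar\theta}(\phi_\theta)\|\le B\zeta+\Big(\frac1{d'}\sum_iP_{\bar\theta}(e_{\mathbf g_i})^2\Big)^{1/2}.$$

Let $\xi=\epsilon r/32$. By (7) and Markov's inequality, some $B=\mathcal O(\sqrt{\log(L_J/(\epsilon^2\xi\delta))})$ makes the last term at most $\xi/2$ at all steps, with probability at least $1-\delta/3$. Take $\zeta=\xi/(2B)$. By Lemma 4.3, the gradient coordinates of $4\hat\phi/r$ then have error at most $3\epsilon/16$. Lemma 4.1 with $T=\mathcal O(dL_J/\epsilon^2)$ gives the stated batch size.

**Computation.** The value $u_\ell(x)$ is computed by replaying the polynomially many updates at $x$. The integrands in $c_\ell$ are bounded by $e^{\Lambda+1}=e^{2K+1}(2m/\alpha^2)^2$, and the denominator is at least one. So polynomially many fresh reference simulations estimate every $A_\ell(\tilde q)$ within $\alpha/2$, with high probability.

These simulations do not access the data, so privacy is unaffected. Doubling $n$ lowers the test error to $\alpha/2$. The combined error is then at most $\alpha$, as the proof of Lemma 4.1 requires. Returned answers have error at most $3\zeta/4+\alpha/2\le\zeta$. Allocating failure probability $\delta/3$ each to the cascades and the simulations completes the proof. $\square$

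### 6.2. Proof of Theorem 4.3(b)

**The instance.** Let $N$ be a large integer, and set

$$D=\lceil4\log_2N\rceil,\qquad\mu=\frac1{16N},\qquad\epsilon_0=\frac{\mu}{1000D^3}.$$

The parameter is $\theta=(t,\mathbf x_1,\dots,\mathbf x_N)$, with $t\in[D,N-D]$ and $\mathbf x_k\in[-1,1]^D$. The environment hides independent uniform vectors $\mathbf v_1,\dots,\mathbf v_N\in\{\pm1\}^D$. For integers $k\notin[N]$, put $\mathbf x_k=\mathbf 0$ and $\mathbf v_k=\mathbf 1$.

With $\varsigma(x)=1/(1+e^{-x})$, define two distributions on $k\in\mathbb Z$:

$$\omega_k(t)=\varsigma(t-k+1)-\varsigma(t-k),\qquad\tilde\omega_k(t)=\frac{\varsigma(t-k+D)-\varsigma(t-k-D)}{2D}.$$

Since $|\varsigma''|\le\varsigma'\le e^{-|x|}$, we have $|\omega_k'|\le\omega_k\le e^{1-|t-k|}$ and $|\tilde\omega_k'|\le\tilde\omega_k$.

An *address* for layer $k$ is a vector $\mathbf y\in\{\pm1\}^D$. The policy draws its coordinates independently with probabilities $\varsigma(Dy_ix_{k,i})$. The address *matches* if $k=D$, or if $k\in[N]$ and $\mathbf y=\mathbf v_k$. Let $p_k$ be the probability of a match.

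The policy picks one of three branches uniformly. The action records the branch and everything drawn in it. Rewards are Bernoulli.

1. Draw $a\in\{0,1\}$ with mean $3/4-t/(2N)$. The reward is $a$.
2. Draw $k\sim\omega(t)$ and an address. The mean reward is $k/N$ on a match and zero otherwise.
3. Draw $k\sim\tilde\omega(t)$ and an address. Draw $j\in\{k-2D,\dots,k+2D\}$ and $i\in[D]$ uniformly, then $s=\pm1$ with probability $1/2+sx_{j,i}/4$. The mean reward is $1/2+\mu$ if the address matches and $s=v_{j,i}$, and $1/2$ otherwise. We call this action a *hint about $j$*.

On a neighborhood of $\Theta$, the score is at most $D^{3/2}+3\le D^2$. The objective satisfies

$$3J=\frac54-\frac t{2N}+\sum_k\omega_kp_k\frac kN+\mu\sum_k\tilde\omega_kp_k\operatorname*{avg}_{|j-k|\le2D,\ i\in[D]}\Big(\frac12+\frac{v_{j,i}x_{j,i}}4\Big).\tag{8}$$

**Stationary points.** Let $\theta$ be an $\epsilon_0$-FOSP. Every term of (8) is nondecreasing in each $v_{j,i}x_{j,i}$. So if $x_{j,i}\ne v_{j,i}$, every term has derivative at most $3\epsilon_0$ in that direction. The last sum in (8), with its factor $\mu$, contributes at most $\mu$ to $|\partial_t(3J)|$. Call $k$ *near* if $|k-t|<D$. Near layers lie in $[N]$.

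Suppose first that every near layer has $p_k<1/2$. Then $t>D$, because $p_D=1$. Each near $k$ has a coordinate $i$ with $1-\varsigma(Dv_{k,i}x_{k,i})>1/(2D)$, and in particular $x_{k,i}\neq v_{k,i}$. Differentiating in that coordinate shows $\omega_kp_kk/N\le6\epsilon_0$. Hence

$$\partial_t(3J)\le-\frac1{2N}+12D\epsilon_0+\mathcal O(e^{-D})+\mu<-3\epsilon_0.$$

Decreasing $t$ is feasible, so this contradicts stationarity.

Thus some near $k$ has $p_k\ge1/2$. It also has $\tilde\omega_k\ge1/(8D)$. For every near $j$ and every $i$, its hint term has derivative at least $\mu/(320D^3)>3\epsilon_0$ in $v_{j,i}x_{j,i}$. So $\mathbf x_j=\mathbf v_j$ and $p_j\ge1-De^{-D}$ for all near $j$.

Summation by parts gives $\sum_kk\omega_k'(t)=\sum_k\varsigma'(t-k)$. This is at least $3/4$, because $\varsigma'$ is a unimodal density with maximum $1/4$. Therefore

$$\partial_t(3J)\ge-\frac1{2N}+\frac3{4N}-\mathcal O(De^{-D})-\mu>3\epsilon_0.$$

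This forces $t=N-D$. Every $\epsilon_0$-FOSP thus has $\mathbf x_{N-D}=\mathbf v_{N-D}$.

**Information.** Allow the learner to choose actions directly. Append one more action that submits the signs of its output $\mathbf x_{N-D}$ as an address for layer $N-D$. We may assume $n+1\le N^3$.

Let $b_u=D+2Du$, and let $U\ge N/(4D)$ be the largest index with $b_U<N-D$. Let $\tau_u$ be the first time an action matches a layer above $b_u$. For $0\le u<U$, call $u$ *fast* if $\tau_{u+1}\le n+1$ and $\tau_{u+1}<\tau_u+N^2$.

Fix $u$ and consider a modified environment. In it, matches above $b_{u+1}$ are rewarded as misses, and hints about $j>b_{u+1}$ have mean $1/2$. A run in this environment is independent of $(\mathbf v_k)_{k>b_{u+1}}$. So there $u$ is fast with probability at most $(n+1)2^{-D}\le1/N$.

Now fix the hidden vectors and the learner's random seed. Whether $u$ is fast is determined by the rewards seen before time $\min\{\tau_{u+1},\tau_u+N^2\}$. Before $\tau_u$, the two environments agree on every action taken. In the remaining at most $N^2$ steps, they can differ only by a mean of $1/2+\mu$ against $1/2$. The KL divergence between the stopped transcripts is therefore at most $4\mu^2N^2=1/64$. By Pinsker's inequality, $u$ is fast in the true environment with probability at most $1/N+\sqrt{1/128}\le1/8$.

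By Markov's inequality, at least $U/2$ indices are fast with probability at most $1/4$. Success has probability at least $2/3$ and implies $\tau_U\le n+1$. So some successful run has more than $U/2$ indices that are not fast, which gives

$$n+1\ge UN^2/2\ge N^3/(8D).$$

Finally, choose the largest $N$ with $D^2/\epsilon_0=16000ND^5\le G/\epsilon$, and rescale $\theta$ so that the score bound $D^2$ becomes $G$. An $\epsilon$-FOSP of the rescaled problem is an $\epsilon_0$-FOSP of the original. Hence $n=\Omega\big((G/\epsilon)^3/\log^{16}(G/\epsilon)\big)$. $\square$
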